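\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\jsr}{jsr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\begin{document}

\title{Exact Convergence Rate Abstractions for Weakly-Hard Real-Time Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Converse Stability Criteria and the Number of States They Need}
\maketitle

\paragraph{Abstract}
A convergence rate abstraction bounds the state of a control loop by a small system that sees only which controller jobs were skipped. Gaukler, Rheinfels, Ulbrich and Roppenecker used scalar abstractions to obtain a sufficient stability criterion for $(m,K)$-weak execution. They asked how complicated an abstraction must be for a converse to hold. We answer this question for continuous, monotone, homogeneous abstractions. For one window $(m,K)$ and a possibly nonlinear loop with a linear growth bound, the worst-case dimension is exactly two. If the abstraction has to be linear, $\min\{m,K-m\}+1$ states suffice, which is optimal within a factor of two. A linear loop of any order is stable with a common rate in all windows of one skip ratio if and only if a linear abstraction with three states proves it. Two states do not suffice in general, even with nonlinear dynamics. For linear loops and ratios bounded away from finitely many critical values, the best three-state rate exceeds the true rate of a long window by a factor of at most $e^{C/K}$. The order $1/K$ is sharp.

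\section{Motivation}

Under $(m,K)$-weak execution, a controller runs in at least $m$ of any $K$ consecutive periods and may be skipped in the others. A scheduler can use this freedom safely if it has a cheap bound on the resulting control error. In \cite{GRUR19}, this bound is a scalar that is multiplied by $\rho_0$ after an execution and by $\rho_1\ge\rho_0$ after a skip. The stability criterion \cite[Theorem~7.2]{GRUR19} is then
\begin{equation}\label{eq:source}
\rho_0^{m/K}\rho_1^{(K-m)/K}<1 .
\end{equation}
Its authors show that it is not necessary. They ask when a stable system has a stable abstraction, whether that abstraction must be nonlinear or multi-dimensional, and whether memory of past modes helps.

\subsection{Problem Illustration}

The criterion loses accuracy in two ways. First, it depends only on the ratio $m/K$. The counterexample in \cite{GRUR19} is stable for $(1,2)$ and unstable for $(2,4)$, so no criterion of this kind can accept it.

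Second, it may fail although all windows of the given ratio are safe. Let executions act by $A_0=\diag(3/4,1/8)$ and skips by $A_1=\diag(3/4,9/2)$. In every window $(c,2c)$, the worst-case rate of both coordinates is $3/4$. Yet a scalar bound needs $\rho_0\ge3/4$ and $\rho_1\ge9/2$, which violates \eqref{eq:source}. Here one could keep a separate bound for each coordinate, but that approach lets the abstraction grow with the system.

\subsection{Solution Statement}

We replace \eqref{eq:source} by necessary and sufficient criteria whose abstractions have a dimension independent of the system order. The table shows the dimension needed in the worst case, for the class of abstractions in Definition~\ref{def:abs} and with $\bar m:=K-m$.

\begin{center}
\small
\begin{tabular}{p{6cm}p{4.6cm}c}
\hline
Property to be certified & Linear abstraction & Any abstraction\\
\hline
Stability in one window, for a system with a linear growth bound (Theorems~\ref{thm:one} and~\ref{thm:onelower}) & at most $\min\{m,\bar m\}+1$,\newline at least $\min\{m,\lfloor\bar m/2\rfloor\}+1$ & $2$\\
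Stability with a common rate in all windows of one ratio, for a linear system (Theorems~\ref{thm:all} and~\ref{thm:two}) & $3$ & $3$\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:acc} connects the two rows. For linear systems, and away from finitely many critical ratios, ignoring the window length costs only a relative error $O(1/K)$ in the rate.

\section{Notation}
\begin{itemize}
\item $|x|$ is the Euclidean norm, $\|X\|$ the spectral norm and $\sr(X)$ the spectral radius. The vector of ones is $\one$, and $e_i$ are the unit vectors. Vectors are compared componentwise.
\item A word $w=\sigma_0\cdots\sigma_{k-1}$ over $\{0,1\}$ has length $|w|=k$ and contains $|w|_1$ ones. A \emph{factor} is a contiguous subword, possibly empty. The periodic repetition of $w$ is $w^\infty$.
\item For a pair of maps $A=(A_0,A_1)$, we put $A_w:=A_{\sigma_{k-1}}\circ\dots\circ A_{\sigma_0}$.
\item The joint spectral radius of a matrix pair is
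\begin{equation}\label{eq:bw}
\jsr(A):=\inf_{k\ge1}\max_{|w|=k}\|A_w\|^{1/k}=\sup_{|w|\ge1}\sr(A_w)^{1/|w|}.
\end{equation}
The second equality is the Berger--Wang theorem \cite{BW92}. The infimum is a limit, is the same for every operator norm, and is upper semicontinuous in $A$; see \cite{Jun09}.
\item A matrix pair is \emph{irreducible} if it has no common invariant subspace other than $\{0\}$ and $\R^n$.
\end{itemize}

\section{Problem Statement for Weak Execution}

\subsection{Problem Setting}

\paragraph{Given} The closed loop is
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\sigma_k}(x_k),\qquad x_k\in\R^n,
\end{equation}
where $\sigma_k=0$ is an execution and $\sigma_k=1$ is a skip.

\begin{assumption}[Linear Growth Bound]\label{ass}
There is $L>0$ with $|A_\sigma(x)|\le L|x|$ for all $x$ and $\sigma$.
\end{assumption}

We assume this throughout. It holds for Lipschitz maps that fix the origin. The \emph{gain} of a word is $G_A(w):=\sup_{x\ne0}|A_w(x)|/|x|$.

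A \emph{window} is a pair of integers $1\le m<K$, and its \emph{ratio} is $p:=\bar m/K$. A sequence is \emph{admissible} if any $K$ consecutive letters contain at most $\bar m$ ones. A word is admissible if it is a factor of such a sequence. Define
\begin{equation}\label{eq:rate}
\rho_A(m,K):=\lim_{k\to\infty}\ \max_{\substack{|w|=k\\ w\text{ admissible}}}G_A(w)^{1/k},
\qquad
\rho_A^*(p):=\sup_{(m,K)\text{ of ratio }p}\rho_A(m,K).
\end{equation}
The limit exists by submultiplicativity. The system is uniformly exponentially stable in the window if and only if $\rho_A(m,K)<1$, and we then call it \emph{stable}. The inequality $\rho_A^*(p)<1$ means stability with a common rate in all windows of ratio $p$. The overshoot may depend on the window.

\subsection{Goal}
We want to certify $\rho_A(m,K)<1$, or $\rho_A^*(p)<1$, whenever it holds. The certificate should be a bounding system with as few states as possible.

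\section{Formal Definition of Multi-Dimensional Abstractions}

\begin{definition}[Convergence Rate Abstraction]\label{def:abs}
A \emph{comparison system} of dimension $d$ is a pair $F=(F_0,F_1)$ of continuous, monotone, positively homogeneous self-maps of $[0,\infty)^d$. It is \emph{linear} if both maps are given by nonnegative matrices. Its gain is $G_F(w):=\|F_w(\one)\|_\infty$. It is an \emph{abstraction} of $A$ if, for some $\alpha>0$,
\begin{equation}\label{eq:valid}
G_A(w)\le\alpha\,G_F(w)\qquad\text{for all words }w.
\end{equation}
\end{definition}

Thus $v_0=\alpha|x_0|\one$ and $v_{k+1}=F_{\sigma_k}(v_k)$ guarantee $|x_k|\le\|v_k\|_\infty$. The gain $G_F$ is submultiplicative, so \eqref{eq:rate} also defines $\rho_F$ and $\rho_F^*$. Clearly $\rho_A\le\rho_F$.

For $d=1$ we recover the abstractions $F_\sigma(v)=\rho_\sigma v$ of \cite{GRUR19}, whose rate is
\begin{equation}\label{eq:scalar}
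\rho_F(m,K)=\max\{\rho_0,\ \rho_0^{1-p}\rho_1^{p}\}.
\end{equation}
It matters that \eqref{eq:valid} covers all words, so that the bound survives an overload that breaks the constraint. Without this requirement, every stable system would have a trivial abstraction with $\rho_0=\rho_1<1$.

For a linear $F$, we read the entry $(F_\sigma)_{ji}$ as the weight of an edge $i\to j$ with label $\sigma$. The weight of a path is the product of its edge weights. Then $F_w(\one)_j$ is the total weight of the paths with label $w$ that end in $j$.

Nonlinear comparison systems are much more expressive. In particular, two states can simulate any finite memory.

\begin{lemma}[Finite Memory in Two States]\label{lem:memory}
Let $\phi:\{0,1\}^h\to(0,\infty)$. For $w=\sigma_0\cdots\sigma_{k-1}$, put $\Pi(w):=\prod_{j<k}\phi(\sigma_{j-h+1},\dots,\sigma_j)$, where $\sigma_j:=0$ for $j<0$. There are a two-dimensional comparison system $F$ and a constant $C$ with $\Pi\le G_F\le C\,\Pi$.
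\end{lemma}

\begin{proof}
For $H>0$, let $b_0=0$ and $b_{j+1}=b_j/3+H\sigma_j$. Then $0\le b_j\le 3H/2$. Two histories that differ in one of their last $h-1$ letters give values of $b_j$ at least $3^{-h}H$ apart. Hence
\[
\log\phi(\sigma_{j-h+1},\dots,\sigma_j)=\psi_{\sigma_j}(b_j)
\]
for two functions $\psi_0,\psi_1$ on the set of attainable values. For large $H$ they are $\frac12$-Lipschitz. Extend them to bounded $\frac12$-Lipschitz functions on $\R$. With $b:=\frac12\log(v_1/v_2)$, set
\[
F_\sigma(v):=e^{\psi_\sigma(b)}\left(e^{H\sigma}v_1^{2/3}v_2^{1/3},\ e^{-H\sigma}v_1^{1/3}v_2^{2/3}\right),
\]
and let $F_\sigma(v):=0$ if $v_1v_2=0$.

These maps are continuous and homogeneous. Raising $\log v_i$ by $\delta$ changes $\psi_\sigma(b)$ by at most $\delta/4$, while it raises the logarithm of each monomial by at least $\delta/3$. So they are also monotone. One step replaces $b$ by $b/3+H\sigma$ and multiplies $\sqrt{v_1v_2}$ by $e^{\psi_\sigma(b)}$. Therefore $G_F(w)=\Pi(w)e^{b_k}$.
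\end{proof}

\section{Related Work and Contribution}

Conditions that average one growth rate per mode go back at least to Hassibi, Boyd and How \cite{HBH99}. The abstraction viewpoint is due to \cite{GRUR19} and was developed for run-time monitoring in \cite{RGU23}. Sufficient conditions for nonlinear weakly-hard loops are given in \cite{HLA21}.

For a linear system and a fixed window, $\rho_A(m,K)$ is a constrained joint spectral radius \cite{Dai12}. Kozyakin \cite{Koz14} proves a Berger--Wang formula for sliding-window constraints. Philippe, Essick, Dullerud and Jungers \cite{PEDJ16} characterize such rates by one norm per state of a constraint automaton. Automaton-based methods are applied to weakly-hard control in \cite{LA17,VPMWM22}, and consecutive misses are treated in \cite{MHMZ20}. These methods can be made arbitrarily accurate for a given window. However, the automaton that records the last $m$ executions has $\binom Km$ states, and it changes with the window.

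The closest converse result for an averaged constraint that we know is by Della Rossa and Tanwani \cite{DT25}. For average dwell-time, they characterize by multiple Lyapunov functions a trajectory bound that holds for all switching signals and depends explicitly on the number of switches. We start instead from stability in each window and derive a bound for all signals.

Several of our tools are known. The scalar multiplier in Section~\ref{sec:all} is the Legendre duality of constrained ergodic optimization \cite{GL07,Boc18}. Lemma~\ref{lem:glue} is a trace version of Feng's quasi-multiplicativity of irreducible matrix families \cite{Fen09}. Extremal norms are classical \cite{Jun09}. The quantity $B(w)$ below is the burstiness of network calculus \cite{Cru91}, and the proof of Theorem~\ref{thm:onelower} uses pumping as in automata theory.

Our contribution consists of the converse theorems with their upper and lower bounds on the dimension, and of the sharp dependence on $K$. The dimension measures the run-time state of the abstraction. Proving \eqref{eq:valid} may still require complicated Lyapunov functions, as it does for arbitrary switching \cite{AJ16}.

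\section{Application to a Single Window}

Fix a window $(m,K)$. A \emph{violation} is a word that begins and ends with $1$, has exactly $\bar m+1$ ones, and has fewer than $m$ zeros. A word is admissible if and only if none of its factors is a violation.

\subsection{Converse Stability Criterion}

\begin{theorem}[Exact Criterion for One Window]\label{thm:one}
Let Assumption~\ref{ass} hold and let $r>\rho_A(m,K)$. Then $A$ has
\begin{enumerate}
\item[(a)] a linear abstraction of dimension $\min\{m,\bar m\}+1$ with $\rho_F(m,K)\le r$, and
\item[(b)] an abstraction of dimension two with $\rho_F(m,K)\le r$.
\end{enumerate}
In particular, $A$ is stable in the window if and only if it has a stable abstraction of type (a), and if and only if it has one of type (b).
\end{theorem}

\begin{proof}
\step{Cost of a violation:}
Choose $\rho_A(m,K)<r_0<r$ and $\alpha\ge1$ such that $G_A(u)\le\alpha r_0^{|u|}$ for all admissible $u$. Let $V(w)$ be the largest number of disjoint violations in $w$. Scan $w$ and restart whenever a violation is completed. This gives $w=u_01u_11\cdots1u_j$ with admissible $u_i$ and $j\le V(w)$. Hence, for every $\mu\ge\max\{1,\alpha L/r_0\}$,
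\begin{equation}\label{eq:viol}
G_A(w)\le\alpha\,r_0^{|w|}\mu^{V(w)}\qquad\text{for all }w.
\end{equation}

\step{Part (b):}
Apply Lemma~\ref{lem:memory} with $h=K$. Let $\phi=r_0\mu$ on words with more than $\bar m$ ones, and $\phi=r_0$ otherwise. Then $\Pi(w)\ge r_0^{|w|}\mu^{V(w)}$ for all $w$, and $\Pi(w)=r_0^{|w|}$ for admissible $w$.

\step{Graphs for part (a):}
We construct two weighted graphs. Each has an idle vertex $*$ with loops of weight $1$ for both letters. An \emph{excursion} is a path from leaving $*$ to the next return.

The first graph has the further vertices $1,\dots,\bar m$. The letter $1$ labels the cycle $*\to1\to\dots\to\bar m\to*$. The last edge has weight $\mu^{2m-1}$ and the others have weight $1$. The letter $0$ labels a loop of weight $\mu^{-2}$ at each non-idle vertex. An excursion reads $\bar m+1$ ones and some number $z$ of zeros, and its weight is $\mu^{2(m-z)-1}$.

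The second graph has the further vertices $0,\dots,m-1$. The letter $0$ labels the edges $0\to1\to\dots\to m-1$, each of weight $1$. The letter $1$ labels an edge $*\to0$ of weight $1$. At each non-idle vertex, it also labels a loop of weight $\mu^2$ and an edge to $*$ of weight $\mu^{3-2\bar m}$. An excursion reads fewer than $m$ zeros and some number $s\ge2$ of ones, and its weight is $\mu^{2(s-\bar m)-1}$.

In both graphs, every violation labels an excursion of weight at least $\mu$, and every excursion with an admissible label has weight at most $\mu^{-1}$. Take the smaller graph, and let $F_\sigma$ be $r_0$ times its weight matrix for the letter $\sigma$.

\step{Validity:}
Consider the path that makes an excursion on each of $V(w)$ disjoint violations and idles otherwise. It shows $G_F(w)\ge r_0^{|w|}\mu^{V(w)}$, so \eqref{eq:viol} gives \eqref{eq:valid}.

\step{Rate:}
Let $w$ be admissible of length $k$. A path with label $w$ is determined by its first vertex and the set $T$ of steps at which it enters or leaves $*$. It contains at least $(|T|-2)/2$ complete excursions and at most two incomplete ones. An incomplete excursion has weight at most $\mu^{2K}$. In the second graph, this is because it reads fewer than $m$ zeros and hence at most $\bar m$ ones. With $C$ independent of $w$, we obtain
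\[
G_F(w)\le C r_0^k\sum_{T\subseteq\{1,\dots,k\}}\mu^{-|T|/2}=C\,\bigl(r_0(1+\mu^{-1/2})\bigr)^k .
\]
For large $\mu$, the base is at most $r$.
\end{proof}

\subsection{Lower Bounds on the Dimension}

\begin{theorem}[Necessary Dimension for One Window]\label{thm:onelower}
For every window there is a linear system with $\rho_A(m,K)=0$ such that
\begin{enumerate}
\item[(a)] every stable linear abstraction has dimension at least $\min\{m,\lfloor\bar m/2\rfloor\}+1$, and
\item[(b)] no one-dimensional abstraction is stable.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:one}(b) is optimal. Theorem~\ref{thm:one}(a) is optimal for $\bar m\ge2m$, and always within a factor of two.

\begin{proof}
\step{The system:}
Let $a:=\lfloor\bar m/2\rfloor$, $b:=\bar m+1-a$ and
\[
w:=1^a\,0^{m-1}\,1^b\,0^{2K},\qquad |w|=3K.
\]
On $\R^{3K}$, with cyclic indices, let $A_\sigma e_i=Ke_{i+1}$ if the $i$-th letter of $w$ is $\sigma$, and $A_\sigma e_i=0$ otherwise. Then $\|A_u\|=K^{|u|}$ if $u$ is a factor of $w^\infty$, and $A_u=0$ otherwise. Every long factor of $w^\infty$ contains a violation, so $\rho_A(m,K)=0$.

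\step{Part (b):}
The proportion of ones in $w$ is $q=(\bar m+1)/(3K)\le p$. Validity along $w^\infty$ forces $\rho_0^{1-q}\rho_1^q\ge K$. This number is a weighted geometric mean of the two terms in \eqref{eq:scalar}, so $\rho_F(m,K)\ge K$.

\step{Part (a):}
Suppose that $F$ is a linear abstraction of dimension $d\le\min\{m,a\}$. At most $d^{|u|}\le K^{|u|}$ paths with label $u$ end in a given vertex. By \eqref{eq:valid}, for every $j$ there is therefore a path with label $w^j$ and weight at least $1/\alpha$.

Consider one period of this path. Since $a\ge d$, the run $1^a$ contains a cycle $\gamma_1$ of length between $1$ and $d$. The last run of zeros also contains such a cycle. The middle run $0^{m-1}$ makes $m\ge d$ visits to vertices, so it either contains a cycle or visits every vertex. In both cases, one of the two runs of zeros contains a cycle $\gamma_0$, of length between $1$ and $d$, whose initial vertex is visited in the middle run.

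Form two new paths by modifying every period. In the first, delete $\gamma_0$ and $\gamma_1$. Each period then has at most $\bar m$ ones and ends with at least $K$ zeros. In the second, insert another copy of $\gamma_1$ into the first run and a copy of $\gamma_0$ into the middle run. The runs of ones then have lengths at most $a+d\le\bar m$ and $b\le\bar m$, and at least $m$ zeros separate them.

Both new labels are admissible and have length at least $jK$. The product of the two new weights is the square of the old weight, so one of them is at least $1/\alpha$. Letting $j\to\infty$ gives $\rho_F(m,K)\ge1$.
\end{proof}

\section{Application to All Windows of One Ratio}\label{sec:all}

In this section the system is linear and $p\in(0,1)$ is rational. Define the \emph{excess} and the \emph{burstiness} of a word by
\[
E(w):=|w|_1-p|w|,\qquad B(w):=\max\{E(u)\mid u\text{ is a factor of }w\}\ge0 .
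\]
We need two elementary facts. First,
\begin{equation}\label{eq:burst}
B(w)\le m\bar m/K\qquad\text{if $w$ is admissible for a window $(m,K)$ of ratio $p$.}
\end{equation}
Indeed, any factor splits into pieces of length $K$, each with $E\le0$, and a remainder with at most $\bar m$ ones. Second,
\begin{equation}\label{eq:periodic}
|w|\ge1,\ E(w)\le0\quad\Longrightarrow\quad w^\infty\text{ is admissible for some window of ratio }p.
\end{equation}
To see this, choose $K$ as a multiple of $|w|$ for which $pK$ is an integer.

\subsection{Converse Stability Criterion}

For a matrix pair $A$, put
\[
\varrho_A(t):=\jsr\bigl(e^{tp}A_0,\ e^{-t(1-p)}A_1\bigr),\qquad S_A(p):=\inf_{t\ge0}\varrho_A(t).
\]
The number $S_A(p)$ is the infimum of the rates of all scalar abstractions. Indeed, by \eqref{eq:scalar} it is enough to consider $0<\rho_0\le\rho_1$, that is, $\rho_\sigma=re^{tE(\sigma)}$ with $t\ge0$. This comparison system has rate $r$. It is an abstraction if $r>\varrho_A(t)$, and only if $r\ge\varrho_A(t)$.

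Now bring $A$ into a common block triangular form with irreducible diagonal pairs $A^{(1)},\dots,A^{(J)}$, and set
\[
R_A(p):=\max_{i}S_{A^{(i)}}(p).
\]

For $r>0$ and $\mu\ge1$, our three-state system is
\begin{equation}\label{eq:M}
M_\sigma:=r\begin{bmatrix}1&0&0\\1&\mu^{\sigma-p}&0\\0&1&1\end{bmatrix}.
\end{equation}
A path in its graph with label $w$ has weight $r^{|w|}\mu^{E(u)}$, where $u$ is the factor read on the loops at the middle vertex. Every factor occurs in this way, and at most $(|w|+1)^2$ paths end in any vertex. Hence
\begin{equation}\label{eq:Mgain}
r^{|w|}\mu^{B(w)}\le\max_{i,j}(M_w)_{ij}\le G_M(w)\le(|w|+1)^2\,r^{|w|}\mu^{B(w)} .
\end{equation}
By \eqref{eq:burst}, $M$ has rate $r$ in every window of ratio $p$.

\begin{theorem}[Exact Criterion for All Windows of One Ratio]\label{thm:all}
For every linear system and every rational $p\in(0,1)$, we have $\rho_A^*(p)=R_A(p)$. For every $r>R_A(p)$ there are $\alpha,\mu\ge1$ with
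\begin{equation}\label{eq:main}
\|A_w\|\le\alpha\,r^{|w|}\mu^{B(w)}\qquad\text{for all words }w,
\end{equation}
so that \eqref{eq:M} is an abstraction of $A$. Consequently, the following are equivalent:
\begin{enumerate}
\item[(i)] $A$ is stable with a common rate in all windows of ratio $p$.
\item[(ii)] $R_A(p)<1$.
\item[(iii)] $A$ has a three-dimensional abstraction \eqref{eq:M} with $r<1$.
\end{enumerate}
If $A$ is irreducible, they are also equivalent to the existence of a scalar abstraction with $\rho_1\ge\rho_0$ that satisfies \eqref{eq:source}.
\end{theorem}

To state how accurate this criterion is for an individual window, define the \emph{critical ratio} of a matrix pair as
\[
p_A:=\inf\{|w|_1/|w|\ \mid\ |w|\ge1,\ \sr(A_w)>0\},\qquad\inf\emptyset:=\infty .
\]
Write $p_i$ for the critical ratio of the block $A^{(i)}$. If $A_0$ is invertible, then all $p_i$ are zero.

\begin{theorem}[Accuracy for a Given Window]\label{thm:acc}
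For every linear system and every $\varepsilon>0$ there are constants $C$ and $K_0$ such that
\[
e^{-C/K}R_A(p)\le\rho_A(m,K)\le R_A(p)
\]
for all windows with $K\ge K_0$ whose ratio $p$ lies in none of the intervals $[p_i,p_i+\varepsilon)$.
\end{theorem}

\subsection{Derivation}

The three lemmas below concern an irreducible pair of $n\times n$ matrices, and $D:=n^2$.

\begin{lemma}[Joining Three Words]\label{lem:glue}
There is $c>0$ such that, for any words $u_1,u_2,u_3$, there are words $z_1,z_2,z_3$ of length at most $D$ with
\[
\sr(A_{u_1z_1u_2z_2u_3z_3})\ge c\,\|A_{u_1}\|\,\|A_{u_2}\|\,\|A_{u_3}\| .
\]
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the span of all $A_w$, including the identity. By counting dimensions, it is spanned by the products of length at most $D$. Irreducibility gives $\mathcal Ax=\R^n$ for every $x\ne0$.

Let $X_1,X_2,X_3\in\mathcal A$ be nonzero, and pick $x$ with $X_1x\ne0$. We can successively choose $Z_1,Z_2,Z_3\in\mathcal A$ such that $Y:=Z_3X_3Z_2X_2Z_1X_1$ fixes $x$. Since $Y$ is not nilpotent, $\tr Y^j\ne0$ for some $j\ge1$. After replacing $Z_3$ by $Y^{j-1}Z_3$, we have $\tr Y\ne0$. By multilinearity,
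\[
\max_{|z_1|,|z_2|,|z_3|\le D}\bigl|\tr(A_{z_3}X_3A_{z_2}X_2A_{z_1}X_1)\bigr|>0 .
\]
This continuous function has a positive minimum over the triples of unit norm in $\mathcal A$. The claim follows by homogeneity and $|\tr X|\le n\sr(X)$.
\end{proof}

\begin{lemma}[Above the Critical Ratio]\label{lem:above}
Let $p_0>p_A$. There are $C$ and $K_0$ such that $\rho_A(m,K)\ge e^{-C/K}S_A(p)$ for all windows with $p\ge p_0$ and $K\ge K_0$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $A$ and $p_0$.

\step{Choice of the multiplier:}
Fix a word $y$ with $\lambda:=\sr(A_y)^{1/|y|}>0$ and $\eta:=p_0-|y|_1/|y|>0$. Then $\varrho_A(t)\ge\lambda e^{\eta t}$ for $t\ge0$, while $\varrho_A(0)\le L$. Moreover, $\log\varrho_A$ is $1$-Lipschitz because $|E(w)|\le|w|$. So the infimum $S:=S_A(p)\in[\lambda,L]$ is attained at some $t\le t_0:=\eta^{-1}\log(L/\lambda)$. Put
\[
N_\sigma:=S^{-1}e^{-tE(\sigma)}A_\sigma .
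\]

\step{An extremal norm:}
Apply Lemma~\ref{lem:glue} with $u_1=w$ and empty $u_2,u_3$. It gives a word $z$ with $|z|\le3D$ and
\[
c\|A_w\|\le\sr(A_{wz})\le S^{|wz|}e^{tE(wz)}.
\]
Hence $\|N_w\|\le C_1$ for all $w$. The norm $|x|_*:=\sup_w|N_wx|$ satisfies $|x|\le|x|_*\le C_1|x|$, and $\|N_\sigma\|_*\le1$ in the induced operator norm.

\step{Extremal words of either sign:}
Let $\ell\ge1$. Since $t$ is a minimizer, \eqref{eq:bw} gives
\[
\max_{|u|=\ell}\|N_u\|_*\,e^{-sE(u)}\ge\bigl(\varrho_A(t+s)/S\bigr)^\ell\ge1\qquad\text{for all }s\ge-t .
\]
There are finitely many words of length $\ell$. So one of them, $u^-$, attains the maximum along a sequence $s\downarrow0$. As $\|N_{u^-}\|_*\le1$, it follows that $E(u^-)\le0$ and $\|N_{u^-}\|_*=1$. If $t>0$, then $s\uparrow0$ likewise gives a word $u^+$ with $E(u^+)\ge0$ and $\|N_{u^+}\|_*=1$. By submultiplicativity, all prefixes of these words also have norm $1$.

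\step{Balancing the excess:}
If $t=0$, let $u_1=u^-$ and let $u_2$ be empty. If $t>0$, let $u_1$ and $u_2$ be the prefixes of $u^-$ and $u^+$ of lengths $i$ and $\ell-i$. As $i$ runs from $0$ to $\ell$, the sum $E(u_1)+E(u_2)$ moves from a nonnegative to a nonpositive value, in steps of size at most $1$. Choose $i$ so that the sum lies in $[-1,0]$. In both cases,
\begin{equation}\label{eq:pieces}
|u_1|+|u_2|=\ell,\qquad E(u_1)+E(u_2)\le0,\qquad \|A_{u_1}\|\,\|A_{u_2}\|\ge C_1^{-2}e^{-t_0}S^\ell .
\end{equation}

\step{An admissible periodic sequence:}
Let $u_3$ be a fixed power of $y$ with $\eta|u_3|\ge3D$. Then $E(u_3)\le-3D$ and $\|A_{u_3}\|\ge\lambda^{|u_3|}$. For $K>|u_3|$, take $\ell=K-|u_3|$ and join $u_1,u_2,u_3$ by Lemma~\ref{lem:glue}. The resulting word $W$ satisfies
\[
K\le|W|\le K+3D,\qquad |W|_1\le pK+E(u_1)+E(u_2)+E(u_3)+3D\le\bar m .
\]
Any $K$ consecutive letters of $W^\infty$ lie within a cyclic shift of $W$, so $W^\infty$ is admissible. Since $S\in[\lambda,L]$ and $|W|-\ell$ is bounded, \eqref{eq:pieces} gives $\sr(A_W)\ge e^{-C}S^{|W|}$ with a constant $C\ge0$. Therefore $\rho_A(m,K)\ge\sr(A_W)^{1/|W|}\ge e^{-C/K}S$.
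\end{proof}

\begin{lemma}[At and Below the Critical Ratio]\label{lem:below}
If $p\le p_A$, then $S_A(p)\le\rho_A^*(p)$. If $p<p_A$, then $S_A(p)=0$.
\end{lemma}

\begin{proof}
Every word with $\sr(A_w)>0$ has $E(w)\ge0$. By Lemma~\ref{lem:glue}, every word with $A_w\ne0$ therefore has $E(w)\ge-3D$. Since $p$ is rational, the function
\[
\nu(x):=\min\{E(w)\mid A_wx\ne0\}\in[-3D,0],\qquad x\ne0,
\]
is well defined and takes finitely many values. Put $\nu(0):=\infty$. The sets $\{\nu\ge s\}$ form a chain of subspaces, and $\nu(A_\sigma x)\ge\nu(x)-E(\sigma)$.

Choose a basis adapted to this chain, and let $s_1,\dots,s_n$ be the values of $\nu$ on it. In this basis, $(A_\sigma)_{ji}\ne0$ implies $E(\sigma)+s_j-s_i\ge0$. With $T:=\diag(e^{-ts_i})$, the matrix $e^{-tE(\sigma)}TA_\sigma T^{-1}$ has the entries
\[
e^{-t(E(\sigma)+s_j-s_i)}(A_\sigma)_{ji}.
\]
It therefore converges to a matrix $\bar A_\sigma$ as $t\to\infty$. By continuity of the spectral radius, $\sr(\bar A_w)=\lim_{t\to\infty}e^{-tE(w)}\sr(A_w)$. This equals $\sr(A_w)$ if $E(w)=0$, and it is zero otherwise. Upper semicontinuity and \eqref{eq:bw} now give
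\[
S_A(p)\le\limsup_{t\to\infty}\varrho_A(t)\le\jsr(\bar A)=\sup_{|w|\ge1,\ E(w)=0}\sr(A_w)^{1/|w|}.
\]
The right-hand side is at most $\rho_A^*(p)$ by \eqref{eq:periodic}, and it vanishes if $p<p_A$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:all} and~\ref{thm:acc}]
\step{Upper bound:}
Let $R_A(p)<r_0<r$. For each block choose $t_i\ge0$ with $\varrho_{A^{(i)}}(t_i)<r_0$. Then, for some $C_0$ and all words $u$,
\[
\|A_u^{(i)}\|\le C_0\,r_0^{|u|}e^{t_iE(u)}.
\]
Let $|w|=k$ and expand the block triangular product $A_w$. There are $O((k+1)^{J-1})$ terms. Each consists of at most $J-1$ off-diagonal blocks and, for each $i$, at most one product $A_u^{(i)}$ over a factor $u$ of $w$. Every such factor has $E(u)\le B(w)$. With $\mu:=e^{t_1+\dots+t_J}$, each term is thus $O(r_0^k\mu^{B(w)})$, uniformly in $w$.

Passing from $r_0$ to $r$ absorbs the polynomial factor and proves \eqref{eq:main}. By \eqref{eq:Mgain}, $M$ is an abstraction. By \eqref{eq:burst}, $\rho_A(m,K)\le R_A(p)$ in every window of ratio $p$.

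\step{Lower bound:}
We have $\rho_A\ge\rho_{A^{(i)}}$ for each block. Lemma~\ref{lem:above} with $K\to\infty$, or Lemma~\ref{lem:below}, gives $\rho^*_{A^{(i)}}(p)\ge S_{A^{(i)}}(p)$. Hence $\rho_A^*(p)=R_A(p)$, and the equivalences follow. For an irreducible system, $R_A(p)=S_A(p)$ is the infimum of the scalar rates.

In the setting of Theorem~\ref{thm:acc}, each block either has $p<p_i$ and contributes zero to $R_A(p)$, or has $p\ge p_i+\varepsilon$. In the second case we apply Lemma~\ref{lem:above} with $p_0=p_i+\varepsilon$. Finally, take the largest constants over the blocks.
\end{proof}

\begin{remark}[Sharpness of Theorem~\ref{thm:acc}]\label{rem:sharp}
Consider the irreducible pair
\[
A_0=\begin{bmatrix}1/2&1/4\\0&0\end{bmatrix},\qquad A_1=\begin{bmatrix}0&0\\1&2\end{bmatrix},
\]
whose critical ratio is zero. Up to bounded factors, $\|A_w\|$ equals $2^{-|w|}4^{|w|_1}2^{-j}$, where $j$ is the number of changes of letter in $w$. In an admissible word, runs of ones have length at most $\bar m$. So $j\ge2|w|_1/\bar m-2$, and also $|w|_1\le p|w|+\bar m$. The sequence $(1^{\bar m}0^m)^\infty$ attains both bounds asymptotically. Thus, in every window,
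\[
\rho_A(m,K)=\tfrac12\,4^{\,p-1/K}=4^{-1/K}R_A(p).
\]
No bound that depends only on the system and the ratio can therefore have error $o(1/K)$.

The critical ratios must be excluded. Build the cyclic system from the proof of Theorem~\ref{thm:onelower} for the word $0011$, with weights $1$. Then $\rho_A(c,2c)$ is $1$ for even $c$ and $0$ for odd $c$.
\end{remark}

\begin{remark}[Single-Input Loops]
Suppose that a skip sets the input to zero, so that $A_0=A_1+bf^\top$. Let $(A_1,b)$ be controllable and $(f^\top,A_1)$ observable. A common invariant subspace either lies in $\ker f^\top$ or contains $b$, so it is $\{0\}$ or $\R^n$. For such loops, the original criterion \eqref{eq:source} is therefore necessary and sufficient for $\rho_A^*(p)<1$, if all scalar abstractions are allowed.
\end{remark}

\begin{remark}[Evaluation]
Fix $\ell\ge1$. If there are $t_i\ge0$ and $P_i\succ0$ with
\[
(A_u^{(i)})^\top P_iA_u^{(i)}\preceq r^{2\ell}e^{2t_iE(u)}P_i\qquad\text{for all $i$ and all }|u|=\ell,
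\]
then $R_A(p)\le r$. Every norm on $\R^n$ is within a factor $\sqrt n$ of an ellipsoidal one, so these inequalities are feasible whenever $r>n^{1/(2\ell)}R_A(p)$; compare \cite{BNT05}. For fixed $t_i$ they are linear matrix inequalities, and their size does not depend on $K$.
\end{remark}

\subsection{Two States Do Not Suffice}

\begin{theorem}[Necessary Dimension for All Windows]\label{thm:two}
For every rational $p\in(0,1)$ there is a linear system on $\R^3$ with $\rho_A^*(p)=1/2$ for which every abstraction of dimension at most two, linear or not, fails to be stable in some window of ratio $p$.
\end{theorem}

By Lemma~\ref{lem:memory}, the same failure occurs for every scalar abstraction whose positive rate depends on finitely many past modes. Finite memory thus removes all conservatism in one window, by the proof of Theorem~\ref{thm:one}(b), but it cannot do so in all windows at once.

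\begin{proof}
Write $p=a/q$ with positive integers $a,q$, and put $\kappa:=p(1-p)$. Let $A$ be the pair \eqref{eq:M} with $r=1/2$ and $\mu=8^{5/\kappa}$. Suppose that $F$ is an abstraction that is stable in every window of ratio $p$. We may assume $d=2$, since a scalar abstraction can be duplicated.

By \eqref{eq:periodic}, monotonicity and homogeneity, every nonempty word $u$ and every nonzero $v\ge0$ satisfy
\begin{equation}\label{eq:close}
E(u)\le0\ \text{ and }\ F_u(v)\ge\gamma v\quad\Longrightarrow\quad\gamma\le1 .
\end{equation}

\step{Test sequences:}
The block $y_N:=0^{(q-a)N}1^{aN}$ has length $qN$, excess zero and burstiness $\kappa qN$. All its prefixes have nonpositive excess. Consider the sequences
\[
0^{qN}\,y_N\ z\ y_{2N}\,y_{4N}\,y_{8N}\cdots,\qquad |z|\le N .
\]
Call a prefix $w$ of such a sequence a \emph{test word} if $|w|\ge2qN$. The initial zeros ensure $E(w)\le0$ for every choice of $z$. If $y_{2^jN}$ is the last completed block, then $|w|\le5\cdot2^jqN$, so $B(w)\ge\kappa|w|/5$.

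Let $v=F_w(\one)$ for a test word $w$. From \eqref{eq:Mgain}, \eqref{eq:valid} and \eqref{eq:close} we obtain
\begin{equation}\label{eq:unbal}
\max\{v_1,v_2\}\ge4^{|w|}/\alpha,\qquad\min\{v_1,v_2\}\le1 .
\end{equation}
Hence $v/\|v\|_\infty$ is within $\alpha4^{-N}$ of a unit vector $e_i$. For large $N$ the index $i$ is unique, and we call it \emph{dominant}.

\step{Reaching a regular index:}
Call $i$ \emph{regular} if $F_u(e_i)$ is a positive multiple of $e_1$ or $e_2$ for every word $u$. For each irregular $i$, fix a word $z_i$ for which this fails. Then $F_{z_i}(e_i)$ is either zero or positive in both coordinates. Let $h\ge1$ bound the lengths of these words.

Start from $0^{qN}y_N$. While the dominant index $i$ is irregular, append $z_i$, for at most $\lfloor N/h\rfloor$ rounds. All words obtained are test words. If $F_{z_i}(e_i)$ were positive in both coordinates, continuity would keep the next normalized state away from the axes. For large $N$ this contradicts \eqref{eq:unbal}. So $F_{z_i}(e_i)=0$. By continuity, each round then multiplies $\|v\|_\infty$ by at most a number $\omega_N$, where $\omega_N\to0$ as $N\to\infty$.

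If all rounds were used, then with $\Lambda:=\max\{G_F(0),G_F(1)\}$ we would have
\[
\|v\|_\infty\le\Lambda^{2qN}\omega_N^{\lfloor N/h\rfloor}<1/\alpha
\]
for large $N$, again contradicting \eqref{eq:unbal}. Hence some $z$ with $|z|\le N$ makes a regular index dominant. Fix this $z$ and follow the corresponding test sequence.

\step{Growth after that point:}
For regular $i$ we have $F_\sigma(e_i)=c_{i\sigma}e_j$, where $c_{i\sigma}>0$ and $j$ is again regular. Take $N$ large enough for the following consequence of continuity: if $i$ is dominant before the letter $\sigma$, then $j$ is dominant after it, and $\|v\|_\infty$ is multiplied by at most $2c_{i\sigma}$.

Some index $i$ is dominant at the ends of infinitely many of the blocks $y_{2N},y_{4N},\dots$. Let $u$ be the word between the first of these times and any later one. Then $E(u)=0$ and $F_u(e_i)=\gamma e_i$, where $\gamma$ is the product of the coefficients $c$ along $u$. By \eqref{eq:close}, $\gamma\le1$. So $\|v\|_\infty$ grows by a factor of at most $2^{|u|}$ along $u$. Since $u$ can be arbitrarily long, this contradicts \eqref{eq:unbal}.
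\end{proof}

\section{Application to Disturbed and Nonlinear Systems}

\paragraph{Extension to disturbance}
Let $x_{k+1}=A_{\sigma_k}x_k+\xi_k$ be linear, and let $F$ be a linear abstraction of $A$ of dimension $d$. Then
\[
v_0=d\alpha|x_0|\one,\qquad v_{k+1}=F_{\sigma_k}v_k+d\alpha|\xi_k|\one
\]
guarantees $|x_k|\le\|v_k\|_\infty$ for every execution sequence. This follows from superposition and the inequality $\sum_j\|z_j\|_\infty\le d\,\|\sum_jz_j\|_\infty$ for nonnegative vectors $z_j$. In particular, \eqref{eq:M} remains a three-state run-time monitor under disturbance.

\paragraph{Nonlinear systems in all windows}
Theorem~\ref{thm:one} allows nonlinear systems, but Theorem~\ref{thm:all} does not extend to them. For every rational $p\in(0,1)$ there is a globally Lipschitz $C^1$ system with $\rho_A^*(p)=0$ for which no linear abstraction, of any dimension, is stable in all windows of ratio $p$.

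\begin{proof}[Counterexample]
Identify $\R^2$ with $\mathbb C$ and write $x=|x|e^{2\pi i\theta}$ with $\theta\in\R/\mathbb Z$. Let $\gamma$ be irrational and let $I$ be a closed arc of length $p$. Choose a $C^1$ function $g\ge0$ that vanishes exactly on $I$, such that $\log g$ is integrable outside $I$ with positive integral. Let $\chi\ge0$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. Put
\[
A_0(x):=\chi(|x|)\,g(\theta)\,e^{2\pi i\gamma}x,\qquad A_1(x):=e^{2\pi i\gamma}x .
\]
Fix a window of ratio $p$. The step function $\theta\mapsto\#\{0\le j<K\mid\theta+j\gamma\in I\}$ has mean $\bar m$. It is not almost everywhere constant, because that would make $I$ invariant, up to a null set, under rotation by $K\gamma$. So it exceeds $\bar m$ on an open arc, which every orbit of the rotation enters within a bounded time. In the next $K$ steps, an admissible sequence must execute at an angle in $I$, and this sends the state to zero. Thus $\rho_A^*(p)=0$.

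Now skip exactly when $\theta_0+k\gamma\in I$, and let $w_k$ be the prefix of length $k$ of this sequence. For almost every $\theta_0$, Birkhoff's ergodic theorem gives $E(w_k)=o(k)$, and hence $B(w_k)=o(k)$. It also shows that $G_A(w_k)$ grows exponentially, since a sufficiently large $|x_0|$ keeps $\chi=1$ during the first $k$ steps. On the other hand, let $F$ be a linear comparison system with $\rho_F^*(p)\le1$. Applying \eqref{eq:main} to $F$ for every $r>1$ shows that $G_F(w_k)$ grows subexponentially. So $F$ is not an abstraction.
\end{proof}

\section{Conclusion}

Within the class of continuous, monotone, homogeneous abstractions, the sufficient criterion \eqref{eq:source} becomes exact after adding very few states. One window needs two states in the worst case. For linear systems, a common rate in all windows of one ratio needs three, and a single state suffices if the system is irreducible. For linear systems away from the critical ratios, the best window-independent rate has relative error $O(1/K)$, and this order is attained.

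Some questions remain open. For linear abstractions in one window with $\bar m<2m$, our bounds on the dimension differ by up to a factor of two. Theorem~\ref{thm:one} gives a small abstraction, but it does not make the verification of its validity cheaper than the original stability problem. Theorem~\ref{thm:all} requires a common rate and does not decide stability in the individual windows when $R_A(p)=1$. Finally, we do not know whether nonlinear abstractions of bounded dimension can cover all windows for nonlinear systems.

\end{document}
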